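\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
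\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bet}{\boldsymbol{\eta}}

\title{A short proof of the oracle property of\\
coordinate-independent sparse estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate-independent sparse estimation (CISE) selects variables in
sufficient dimension reduction by penalizing the rows of a basis matrix in a
generalized eigenvalue problem. Chen, Zou and Cook showed that it has the
oracle property, using expansions on matrix manifolds, a geodesic multiplier
rule and an induction over the irrelevant predictors. In this paper, we derive
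their result from one elementary inequality satisfied by every local
minimizer. Three choices of a comparison matrix give, in turn, root-$n$
consistency, exact sparsity and equivalence to the oracle estimator. The proof
is self-contained and needs no manifold theory. It applies to every consistent
local minimizer, and in particular to every global minimizer. It also removes
a lower bound on the penalty that was previously imposed for sliced average
variance estimation and directional regression.
\end{abstract}

\section{Introduction}\label{sec1}

Let $y$ be a scalar response and $\x=(x_1,\ldots,x_p)^T$ a vector of
predictors. Sufficient dimension reduction (SDR) seeks a $p\times d$ matrix
$\bet$ such that $y$ and $\x$ are independent given $\bet^T\x$. The smallest
column space of such a matrix, assumed to exist, is the central subspace
$\mathcal{S}_{y|\x}$ [\citet{Cook98}]. Here $p$ is fixed and
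$d=\dim\mathcal{S}_{y|\x}$ is known.

Estimators of the central subspace include sliced inverse regression [SIR;
\citet{Li91}], sliced average variance estimation [SAVE; \citet{CW91}],
directional regression [DR; \citet{LW07}] and principal fitted components
[PFC; \citet{Cook07}]. Like principal component analysis (PCA), each solves a
generalized eigenvalue problem, and none of them discards predictors. Sparse
SDR methods were developed by \citet{NCT05}, \citet{Li07} and \citet{ZH08},
among others. \citet{CZC10}, hereafter CZC, introduced coordinate-independent
sparse estimation (CISE), which puts a penalty of group lasso form
[\citet{YL06}] on the rows of the basis matrix. Their main result is an oracle
property in the sense of \citet{FL01}: CISE removes the irrelevant predictors
with probability tending to one, and is asymptotically equivalent to the
estimator computed from the relevant predictors alone.

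The proof in CZC has three separate parts. The rate comes from a second-order
expansion on the Stiefel manifold, based on \citet{Manton02}. Sparsity comes
from the multiplier rule of \citet{Rapcsak97}, which produces one zero row by
contradiction, after which that row is deleted and the argument is repeated.
Equivalence to the oracle requires a second manifold expansion and, for SAVE
and DR, a term-by-term analysis of the kernel matrix. Subsequent work has
addressed tuning [\citet{ZC12}], related penalized models [\citet{Su16}] and
computation [\citet{XLY21}, \citet{LWZB26}]. We are not aware of a later
simplification of the proof.

We replace the three parts by one inequality, which compares a local minimizer
with a matrix whose irrelevant rows are zero. Comparison with the true basis
gives the rate. Comparison with the minimizer's own truncation removes all the
irrelevant rows at once. Comparison with the oracle estimator gives the
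asymptotic equivalence. The penalty is never differentiated, and the curvature
of the problem is supplied by an exact trace identity.

The ingredients have precedents. Our inequality is a weak form of the
stationarity condition studied by \citet{XLY21}, who observed that the
Lagrange multiplier for this penalty under an orthogonality constraint has a
closed form. The curve used to prove it is built from the polar retraction
[\citet{AMS08}]. Combining a first-order inequality with strong monotonicity
of the gradient to control local minimizers is the approach of \citet{LW15}.
Bounding a subspace error by a residual over an eigengap goes back to
\citet{DK70}; see also the curvature lemma of \citet{VL13} and, for smooth
penalties, the stability theorem of \citet{LZ26}. Deducing sparsity from a
penalty slope that exceeds the gradient is the argument of \citet{FL01}.
Finally, the cancellation used for SAVE and DR is due to CZC, and we only
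condense it into one matrix identity.

Section~\ref{sec21} recalls the eigenvalue formulation, Section~\ref{sec22}
presents the inequality and Section~\ref{sec23} states the oracle property.
Section~\ref{sec3} contains closing remarks. All proofs are in the Appendix.

\section{Theory and methodology}\label{sec2}

\subsection{Motivation: Residuals of generalized eigenvalue problems}
\label{sec21}

Let $\bM_n\ge0$ and $\bN_n>0$ be symmetric $p\times p$ sample matrices with
population versions $\bM\ge0$ and $\bN>0$. Call a $p\times d$ matrix $\bV$
\emph{feasible} if $\bV^T\bN_n\bV=\bI_d$. The ordinary SDR estimator minimizes
\[
f(\bV;\bM_n)=-\tr(\bV^T\bM_n\bV)
\]
over the feasible matrices. Table~\ref{tab1} lists the five methods considered
by CZC. There $\Sig=\var(\x)$, and $\Sig_{\mathrm{fit}}$ is the covariance
matrix of the fitted values in the linear regression of $\x$ on given
functions of $y$. The range of $y$ is divided into finitely many slices $H_h$
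with probabilities $\pi_h>0$, and
\begin{align*}
\m_h&=E(\x\mid y\in H_h)-E(\x), & \bPsi&=\textstyle\sum_h\pi_h\m_h\m_h^T,\\
\bA_h&=\var(\x\mid y\in H_h)-\Sig, & \bB_h&=\bA_h+\m_h\m_h^T.
\end{align*}
The sample matrices are obtained by substituting empirical moments.

\begin{table}[ht]
\centering
\caption{Population matrices of the five methods}\label{tab1}
\medskip
\begin{tabular}{lcc}
\hline
Method & $\bM$ & $\bN$\\
\hline
PCA & $\Sig$ & $\bI_p$\\
PFC & $\Sig_{\mathrm{fit}}$ & $\Sig$ ($\bI_p$ if isotropic)\\
SIR & $\bPsi$ & $\Sig$\\
SAVE & $\sum_h\pi_h\bA_h\Sig^{-1}\bA_h$ & $\Sig$\\
DR & $2\sum_h\pi_h\bB_h\Sig^{-1}\bB_h+2\bPsi\Sig^{-1}\bPsi
      +2(\sum_h\pi_h\m_h^T\Sig^{-1}\m_h)\bPsi$ & $\Sig$\\
\hline
\end{tabular}
\end{table}

Our argument is organized around the \emph{residual}
\begin{equation}\label{res}
\bR(\bV)=(\bI_p-\bN_n\bV\bV^T)\bM_n\bV.
\end{equation}
For feasible $\bV$, it vanishes exactly when the column space of $\bV$ is
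spanned by generalized eigenvectors of $(\bM_n,\bN_n)$. Since it is a
polynomial in $(\bV,\bM_n,\bN_n)$, its order of magnitude is easy to read off.

\subsection{A first-order inequality}\label{sec22}

Write $\ip{\bV}{\bW}=\tr(\bV^T\bW)$ and $\|\bV\|=\ip{\bV}{\bV}^{1/2}$, and let
$\|\cdot\|_{\mathrm{op}}$ be the operator norm. Let $\mathbf{v}_j^T$ be the
$j$th row of $\bV$. Given weights $\theta_j\ge0$, which may depend on the
data, CISE minimizes
\begin{equation}\label{cise}
Q(\bV)=f(\bV;\bM_n)+\rho(\bV),\qquad
\rho(\bV)=\sum_{j=1}^p\theta_j\|\mathbf{v}_j\|,
\end{equation}
over the feasible matrices. Local and global minimizers of $Q$ always refer to
this constrained problem.

\begin{proposition}\label{prop1}
If $\bV$ is a local minimizer of $Q$, then for every $p\times d$ matrix $\bW$,
feasible or not, the difference $\bZ=\bW-\bV$ satisfies
\begin{equation}\label{key}
2\ip{\bZ}{\bR(\bV)}\le\rho(\bW)-\rho(\bV)+\|\bV^T\bN_n\bZ\|\,\rho(\bV).
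\end{equation}
\end{proposition}

Without its last term, (\ref{key}) is the usual optimality condition for a
convex penalty added to a smooth loss with gradient $-2\bR(\bV)$. The last
term is the cost of restoring the constraint.

\subsection{Oracle property}\label{sec23}

Suppose that only $x_1,\ldots,x_q$ are relevant, where $d\le q<p$. The first
$q$ and last $p-q$ rows of $\bV$ are denoted by $\bV_{(q)}$ and $\bV_{(p-q)}$,
and the leading $q\times q$ blocks of $\bM_n$ and $\bN_n$ by $\bM_{n(q)}$ and
$\bN_{n(q)}$. Let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of
$\bN^{-1/2}\bM\bN^{-1/2}$, and let $\bV_0$ minimize $f(\bV;\bM)$ subject to
$\bV^T\bN\bV=\bI_d$. Put
\[
a_n=\max_{j\le q}\theta_j,\qquad b_n=\min_{j>q}\theta_j.
\]
The distance and the two assumptions below are those of CZC.

\begin{definition}
Let $D(\bV,\bW)=\|P_{\bV}-P_{\bW}\|_{\mathrm{op}}$, where $P_{\bV}$ is the
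orthogonal projection onto the column space of $\bV$. A sequence $\bV_n$ is
\emph{consistent} if $D(\bV_n,\bV_0)\pto0$.
\end{definition}

\begin{assumption}\label{as1}
$\bV_{0(p-q)}=\mathbf{0}$.
\end{assumption}

\begin{assumption}\label{as2}
$\|\bM_n-\bM\|+\|\bN_n-\bN\|=O_p(n^{-1/2})$.
\end{assumption}

Our theorems are numbered as in CZC, and each contains its counterpart there.

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, with $\lambda_d>\lambda_{d+1}$
and $\sqrt n a_n\pto0$. Then global minimizers of $Q$ exist, and every
sequence of them is consistent. Moreover, every consistent sequence
$\tilde\bV_n$ of local minimizers satisfies
\[
D(\tilde\bV_n,\bV_0)=O_p(n^{-1/2}).
\]
\end{theorem}

For a symmetric $q\times q$ matrix $\bM_n^*$, an \emph{oracle estimator with
kernel $\bM_n^*$} is a minimizer of $f(\bU;\bM_n^*)$ over the $q\times d$
matrices with $\bU^T\bN_{n(q)}\bU=\bI_d$. Let $\widehat\bV_{n(O)}$ be one with
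kernel $\bM_{n(q)}$, and let $\widehat\bV^{\rho}_{n(O)}$ be defined likewise
with the penalty on the $q$ rows added to the objective. CZC state their
Theorem~2 with the penalized objective and use the unpenalized one in its
proof, so we treat both.

\begin{theorem}\label{th2}
In addition to the conditions of Theorem~\ref{th1}, let
$\sqrt n b_n\pto\infty$. Every consistent sequence $\tilde\bV_n$ of local
minimizers has the following properties.
\begin{enumerate}
\item[(i)] With probability tending to one, $\tilde\bV_{n(p-q)}=\mathbf{0}$
and every row that is nonzero in $\bV_0$ is nonzero in $\tilde\bV_n$.
\item[(ii)] If $\bU_n$ is an oracle estimator with kernel $\bM_n^*$ and
$e_n=\|\bM_n^*-\bM_{n(q)}\|\pto0$, then
\begin{equation}\label{rate}
D(\tilde\bV_{n(q)},\bU_n)=O_p(a_n+e_n).
\end{equation}
In particular, $\sqrt nD(\tilde\bV_{n(q)},\widehat\bV_{n(O)})=o_p(1)$. Also,
$\sqrt nD(\tilde\bV_{n(q)},\widehat\bV^{\rho}_{n(O)})=o_p(1)$.
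\end{enumerate}
\end{theorem}

An analyst who knew the relevant predictors would recompute both matrices from
$(y,x_1,\ldots,x_q)$. For the methods of Table~\ref{tab1}, this gives the
constraint matrix $\bN_{n(q)}$ and a kernel $\bM_{n(O)}$. The resulting
\emph{exact oracle estimator} is denoted by $\dot\bV_{n(O)}$. In view of
(\ref{rate}), it remains to compare $\bM_{n(O)}$ with $\bM_{n(q)}$.

For SAVE and DR we work in the setting of Proposition~3 of CZC and its proof.
The irrelevance of $x_{q+1},\ldots,x_p$ means that a basis $\bet$ of
$\mathcal{S}_{y|\x}$ has $\bet_{(p-q)}=\mathbf{0}$. The slices do not depend
on $n$, and the sample slice moments are root-$n$ consistent, as they are for
a random sample with $E\|\x\|^4<\infty$. The \emph{linearity condition} says
that $E(\x\mid\bet^T\x)$ is an affine function of $\bet^T\x$, and the
\emph{constant variance condition} says that $\var(\x\mid\bet^T\x)$ is
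nonrandom.

\begin{proposition}\label{prop2}
For PCA, PFC and SIR, $\bM_{n(O)}=\bM_{n(q)}$. For SAVE and DR, under
Assumption~\ref{as2} and the linearity and constant variance conditions,
$\bM_{n(O)}=\bM_{n(q)}+O_p(n^{-1})$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{th3}
Let the conditions of Theorem~\ref{th2} hold and, for SAVE and DR, those of
Proposition~\ref{prop2}. Then CISE has the exact oracle property for PCA, PFC,
SIR, SAVE and DR: every consistent sequence $\tilde\bV_n$ of local minimizers,
and hence every sequence of global minimizers, is selection consistent as in
Theorem~\ref{th2}(i) and satisfies
\[
\sqrt nD(\tilde\bV_{n(q)},\dot\bV_{n(O)})=o_p(1).
\]
Consequently, $\sqrt nD(\tilde\bV_{n(q)},\bV_{0(q)})$ and
$\sqrt nD(\dot\bV_{n(O)},\bV_{0(q)})$ differ by $o_p(1)$ and have the same
asymptotic distribution.
\end{theorem}

CZC also assume that $(na_n)^{-1}=O_p(1)$. This is unnecessary here, because
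$a_n$ and $e_n$ enter (\ref{rate}) as separate terms.

\section{Discussion}\label{sec3}

The proof treats the weights as arbitrary nonnegative numbers for each sample.
It needs no upper bound on the weights of the irrelevant predictors, and no
independence between the weights and $(\bM_n,\bN_n)$. Adaptive weights in the
style of \citet{Zou06}, which CZC recommend, are therefore covered whenever
they meet the conditions on $a_n$ and $b_n$.

Two limitations of the original theory remain. The constants depend on $p$, so
nothing is claimed for a growing number of predictors. Also, the theorems
concern minimizers of $Q$, and whether a particular algorithm finds a
consistent local minimizer is a separate question.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Call $\bW$ \emph{sparse} if $\bW_{(p-q)}=\mathbf{0}$. A \emph{rotation} of
$\bV$ is a matrix $\bV\mathbf{O}$ with $\mathbf{O}$ orthogonal. Rotation
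preserves feasibility, local minimality, the row norms and $D$, so we may
rotate estimators freely. We often omit their subscript $n$.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Let $\bS$ be the symmetric part of $\bV^T\bN_n\bZ$. As $t\downarrow0$, with
the sample fixed,
\[
\bT_t:=\{(\bV+t\bZ)^T\bN_n(\bV+t\bZ)\}^{-1/2}=\bI_d-t\bS+O(t^2).
\]
The matrix $\bV_t=(\bV+t\bZ)\bT_t=\bV+t(\bZ-\bV\bS)+O(t^2)$ is feasible. Since
$\bV^T\bM_n\bV$ is symmetric,
$\ip{\bV\bS}{\bM_n\bV}=\ip{\bZ}{\bN_n\bV\bV^T\bM_n\bV}$, and so
\[
f(\bV_t;\bM_n)=f(\bV;\bM_n)-2t\ip{\bZ}{\bR(\bV)}+O(t^2).
\]
Right multiplication by $\bT_t$ stretches each row by a factor of at most
$\|\bT_t\|_{\mathrm{op}}$, and $\rho$ is convex. Hence
\[
\rho(\bV_t)\le(1+t\|\bV^T\bN_n\bZ\|)\{(1-t)\rho(\bV)+t\rho(\bW)\}+O(t^2).
\]
Substitute the last two displays into $Q(\bV_t)-Q(\bV)\ge0$, divide by $t$ and
let $t\downarrow0$.
\end{proof}

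The theorems need two lemmas, both under the conditions of Theorem~\ref{th1}.
From now on, inequalities between random quantities are asserted with
probability tending to one, and $c$ and $C$ denote positive nonrandom
constants that may change from line to line. By Assumption~\ref{as2}, all
feasible matrices satisfy $\|\bV\|\le C$.

Let $\bdel_1,\ldots,\bdel_p$ be $\bN$-orthonormal vectors with
$\bM\bdel_i=\lambda_i\bN\bdel_i$, so that
\[
\bM=\sum_i\lambda_i\bN\bdel_i\bdel_i^T\bN,\qquad
\bN=\sum_i\bN\bdel_i\bdel_i^T\bN.
\]
If $\bV^T\bN\bV=\bI_d$, then $\tr(\bV^T\bM\bV)=\sum_i\lambda_iw_i$, where the
numbers $w_i=\|\bV^T\bN\bdel_i\|^2$ lie in $[0,1]$ and sum to $d$. As
$\lambda_d>\lambda_{d+1}$, the trace is largest exactly when $w_i=0$ for all
$i>d$; this is the argument of \citet{Fan49}. Thus the population minimizers
are the rotations of $(\bdel_1,\ldots,\bdel_d)$, and
\begin{equation}\label{pop}
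(\bI_p-\bN\bV_0\bV_0^T)\bM\bV_0=\mathbf{0},\quad
\bV_0^T\bM\bV_0\ge\lambda_d\bI_d,\quad
\bM\le\lambda_{d+1}\bN+\lambda_1\bN\bV_0\bV_0^T\bN.
\end{equation}

\begin{lemma}\label{lem1}
If $\bV$ is feasible and either $f(\bV;\bM)\le f(\bV_0;\bM)+o_p(1)$ or
$D(\bV,\bV_0)\pto0$, then $\bV\pto\bV_0$ after rotation.
\end{lemma}

\begin{proof}
Put $g(\bX)=\{f(\bX;\bM)-f(\bV_0;\bM)\}_+$ in the first case and
$g(\bX)=\|\bX-P_{\bV_0}\bX\|$ in the second. The continuous function
$g(\bX)+\|\bX^T\bN\bX-\bI_d\|$ vanishes only at the rotations of $\bV_0$. On
the ball $\|\bX\|\le C$, it is therefore bounded away from zero outside any
neighborhood of these rotations. Its value at $\bV$ is $o_p(1)$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\bV$ be a local minimizer of $Q$ and let $\bW$ be sparse, with
$\bV\pto\bV_0$ and $\bW\pto\bV_0$. Then $\bZ=\bW-\bV$ satisfies
\begin{equation}\label{one}
\tfrac12b_n\|\bV_{(p-q)}\|+2\ip{\bZ}{\bR(\bV)}\le Ca_n\|\bZ\|.
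\end{equation}
If $\bW$ is also feasible, then after a rotation of $\bV$ that preserves
$\bV\pto\bV_0$,
\begin{equation}\label{two}
\|\bZ\|^2\le C\{a_n\|\bZ\|+|\ip{\bZ}{\bR(\bW)}|\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho_1+\rho_2$, with $\rho_1$ the sum over the first $q$ rows. Let
$\varepsilon=\|\bV^T\bN_n\bZ\|$, so that $\varepsilon\le C\|\bZ\|\le1/2$.
Since $\rho_2(\bW)=0$, the right side of (\ref{key}) equals
\[
\rho_1(\bW)-\rho_1(\bV)+\varepsilon\rho_1(\bV)-(1-\varepsilon)\rho_2(\bV).
\]
Now $\rho_1(\bW)-\rho_1(\bV)\le\rho_1(\bZ)\le Ca_n\|\bZ\|$,
$\rho_1(\bV)\le Ca_n$ and $\rho_2(\bV)\ge b_n\|\bV_{(p-q)}\|$. This proves
(\ref{one}).

Next let $\bW$ be feasible. The matrix $\bJ=\bV^T\bN_n\bW$ tends to $\bI_d$ in
probability, and so does the orthogonal matrix $\bJ(\bJ^T\bJ)^{-1/2}$. Rotating
$\bV$ by the latter makes $\bV^T\bN_n\bW$ symmetric. Feasibility then gives
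\[
\bZ^T\bN_n\bW=-\bZ^T\bN_n\bV=\bI_d-\bV^T\bN_n\bW=\tfrac12\bZ^T\bN_n\bZ.
\]
Together with (\ref{res}), this yields the exact identity
\begin{equation}\label{ident}
\ip{\bZ}{\bR(\bV)-\bR(\bW)}
=\tfrac12\ip{\bZ^T\bN_n\bZ}{\bV^T\bM_n\bV+\bW^T\bM_n\bW}-\ip{\bZ}{\bM_n\bZ}.
\end{equation}
Replacing $\bV,\bW,\bM_n,\bN_n$ on the right by their limits, with $\bZ$ left
as it is, costs $o_p(1)\|\bZ\|^2$. By (\ref{pop}), the right side is thus at
least
\[
(\lambda_d-\lambda_{d+1})\ip{\bZ}{\bN\bZ}-\lambda_1\|\bZ^T\bN\bV_0\|^2
-o_p(1)\|\bZ\|^2.
\]
Here $\|\bZ^T\bN\bV_0\|\le\|\bZ^T\bN_n\bV\|+o_p(1)\|\bZ\|=o_p(1)\|\bZ\|$,
because $\bZ^T\bN_n\bV=-\frac12\bZ^T\bN_n\bZ$. Therefore
$c\|\bZ\|^2\le\ip{\bZ}{\bR(\bV)}-\ip{\bZ}{\bR(\bW)}$, and (\ref{one}), applied
to the rotated $\bV$, gives (\ref{two}).
\end{proof}

Since $\bV\mapsto P_{\bV}=\bV(\bV^T\bV)^{-1}\bV^T$ is smooth near $\bV_0$, we
also have
\begin{equation}\label{lip}
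D(\bV,\bW)\le C\|\bV-\bW\|\qquad\text{for $\bV$ and $\bW$ near $\bV_0$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
We compare with the true basis. By Assumptions~\ref{as1} and~\ref{as2},
\[
\bW_0=\bV_0(\bV_0^T\bN_n\bV_0)^{-1/2}=\bV_0+O_p(n^{-1/2})
\]
is sparse and feasible, and $\rho(\bW_0)\le Ca_n$. A global minimizer $\bV$
exists by compactness, and
\begin{equation}\label{cons}
f(\bV;\bM)\le Q(\bV)+o_p(1)\le Q(\bW_0)+o_p(1)=f(\bV_0;\bM)+o_p(1).
\end{equation}
It is consistent by Lemma~\ref{lem1}.

Now let $\bV$ be any consistent local minimizer. By Lemma~\ref{lem1}, we may
assume that $\bV\pto\bV_0$. The residual (\ref{res}) is a polynomial that
vanishes at $(\bV_0,\bM,\bN)$, so $\bR(\bW_0)=O_p(n^{-1/2})$. Taking
$\bW=\bW_0$ in (\ref{two}) gives
$\|\bV-\bW_0\|\le C\{a_n+\|\bR(\bW_0)\|\}=O_p(n^{-1/2})$. Thus
\begin{equation}\label{rootn}
\bV=\bV_0+O_p(n^{-1/2}),\qquad\text{and hence}\qquad\bR(\bV)=O_p(n^{-1/2}).
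\end{equation}
The theorem follows from (\ref{lip}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $\bV$ be $\tilde\bV_n$, rotated to satisfy (\ref{rootn}).

(i) We compare $\bV$ with its truncation $\bW$, obtained by setting the last
$p-q$ rows to zero. Then $\bW\pto\bV_0$ and $\|\bZ\|=\|\bV_{(p-q)}\|$, so
(\ref{one}) gives
\[
\{\tfrac12b_n-2\|\bR(\bV)\|-Ca_n\}\,\|\bV_{(p-q)}\|\le0.
\]
The factor in braces is positive, by (\ref{rootn}) and the conditions on $a_n$
and $b_n$. Hence $\bV_{(p-q)}=\mathbf{0}$. The nonzero rows of $\bV_0$ remain
nonzero because $\bV\pto\bV_0$.

(ii) We compare $\bV$ with the oracle. Append $p-q$ zero rows to $\bU=\bU_n$
to obtain a sparse feasible matrix $\bW$. Since
$f(\bU;\bM_n^*)\le f(\bW_{0(q)};\bM_n^*)$ and $e_n\pto0$, we have
$f(\bW;\bM)\le f(\bV_0;\bM)+o_p(1)$. By Lemma~\ref{lem1}, we may assume that
$\bW\pto\bV_0$. Proposition~\ref{prop1}, applied to the oracle problem with
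zero weights, shows that $(\bI_q-\bN_{n(q)}\bU\bU^T)\bM_n^*\bU=\mathbf{0}$.
Therefore
\[
\|\bR(\bW)_{(q)}\|
=\|(\bI_q-\bN_{n(q)}\bU\bU^T)(\bM_{n(q)}-\bM_n^*)\bU\|\le Ce_n.
\]
By (i), $\bZ=\bW-\bV$ is sparse, so only these $q$ rows contribute to
$\ip{\bZ}{\bR(\bW)}$. Now (\ref{two}) and (\ref{lip}) give
\[
D(\bV_{(q)},\bU)=D(\bV,\bW)\le C\|\bZ\|\le C(a_n+e_n),
\]
which is (\ref{rate}). The case $e_n=0$ is the claim for $\widehat\bV_{n(O)}$.

Finally, append zero rows to $\widehat\bV^{\rho}_{n(O)}$ to obtain a minimizer
$\bV'$ of $Q$ among the sparse feasible matrices. It satisfies (\ref{cons}).
It also satisfies (\ref{key}) for sparse $\bW$, since the curve in the proof
of Proposition~\ref{prop1} then stays sparse. So Lemmas~\ref{lem1}
and~\ref{lem2} and the preceding paragraph apply to $\bV'$ and give
$D(\widehat\bV^{\rho}_{n(O)},\widehat\bV_{n(O)})\le Ca_n$. The triangle
inequality finishes the proof.
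\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
For PCA, PFC and SIR, the $(j,k)$ entry of $\bM_n$ is computed from
$(y,x_j,x_k)$ alone, which proves the first claim.

For SAVE and DR, let $\Om$ consist of the first $q$ columns of $\bI_p$, let
$\Sig_n$ be the sample covariance matrix, and put
\[
\bK_n=\Sig_n^{-1}-\Om(\Om^T\Sig_n\Om)^{-1}\Om^T,
\]
with population version $\bK$. Both kernels in Table~\ref{tab1} are linear in
the displayed $\Sig^{-1}$. Write $\bM_n=\mathcal{L}_n(\Sig_n^{-1})$
accordingly, the linear map $\mathcal{L}_n$ being built from the sample
versions of $\pi_h,\m_h,\bA_h,\bB_h$ and $\bPsi$. Replacing $\x$ by $\Om^T\x$
gives $\bM_{n(O)}=\Om^T\mathcal{L}_n\{\Om(\Om^T\Sig_n\Om)^{-1}\Om^T\}\Om$, so
\[
\bM_{n(q)}-\bM_{n(O)}=\Om^T\mathcal{L}_n(\bK_n)\Om.
\]
Each term of $\mathcal{L}_n(\bK_n)$ is an $O_p(1)$ factor times
$\bF_n^T\bK_n\bF_n$, where $\bF_n$ is the sample version of some
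$\bF\in\{\m_h,\bA_h,\bB_h,\bPsi\}$. From $\bK_n\Sig_n\Om=\mathbf{0}$ we get
$\bK_n\Sig_n\bK_n=\bK_n$, and hence
\[
\bF_n^T\bK_n\bF_n=(\bK_n\bF_n)^T\Sig_n(\bK_n\bF_n),\qquad
\bK_n\bF_n=\bK\bF+O_p(n^{-1/2}).
\]
It therefore suffices to show that $\bK\bF=\mathbf{0}$.

Take $E(\x)=\mathbf{0}$ and let $\bPi=\Sig\bet(\bet^T\Sig\bet)^{-1}\bet^T$.
The linearity condition gives $E(\x\mid\bet^T\x)=\bPi\x$. The constant
variance condition then gives $\var(\x\mid\bet^T\x)=\Sig-\bPi\Sig\bPi^T$, that
is,
\[
E(\x\x^T-\Sig\mid\bet^T\x)=\bPi(\x\x^T-\Sig)\bPi^T.
\]
Conditioning on $y$ as well changes neither conditional expectation. Averaging
over a slice, we obtain $\m_h=\bPi\m_h$ and $\bB_h=\bPi\bB_h\bPi^T$. But
$\bK\bPi=\mathbf{0}$, since $\bet=\Om\bet_{(q)}$ and $\bK\Sig\Om=\mathbf{0}$.
So $\bK$ annihilates $\m_h$ and $\bB_h$, and hence also $\bA_h$ and $\bPsi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
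Apply Theorem~\ref{th2} with $\bM_n^*=\bM_{n(O)}$. By Proposition~\ref{prop2}
and the triangle inequality,
\begin{align*}
|D(\tilde\bV_{n(q)},\bV_{0(q)})-D(\dot\bV_{n(O)},\bV_{0(q)})|
&\le D(\tilde\bV_{n(q)},\dot\bV_{n(O)})\\
&=O_p(a_n+n^{-1})=o_p(n^{-1/2}).\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Absil, Mahony and Sepulchre(2008)]{AMS08}
Absil, P.-A., Mahony, R. and Sepulchre, R. (2008).
\textit{Optimization Algorithms on Matrix Manifolds}. Princeton Univ. Press.

\bibitem[Chen, Zou and Cook(2010)]{CZC10}
Chen, X., Zou, C. and Cook, R. D. (2010). Coordinate-independent sparse
sufficient dimension reduction and variable selection.
\textit{Ann. Statist.} \textbf{38} 3696--3723. arXiv:1211.3215.

\bibitem[Cook(1998)]{Cook98}
Cook, R. D. (1998). \textit{Regression Graphics}. Wiley, New York.

\bibitem[Cook(2007)]{Cook07}
Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression.
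\textit{Statist. Sci.} \textbf{22} 1--26.

\bibitem[Cook and Weisberg(1991)]{CW91}
Cook, R. D. and Weisberg, S. (1991). Discussion of ``Sliced inverse regression
for dimension reduction.'' \textit{J. Amer. Statist. Assoc.} \textbf{86}
328--332.

\bibitem[Davis and Kahan(1970)]{DK70}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
perturbation. III. \textit{SIAM J. Numer. Anal.} \textbf{7} 1--46.

\bibitem[Fan and Li(2001)]{FL01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \textit{J. Amer. Statist. Assoc.}
\textbf{96} 1348--1360.

\bibitem[Fan(1949)]{Fan49}
Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear
transformations. I. \textit{Proc. Natl. Acad. Sci. USA} \textbf{35} 652--655.

\bibitem[Li and Wang(2007)]{LW07}
Li, B. and Wang, S. (2007). On directional regression for dimension reduction.
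\textit{J. Amer. Statist. Assoc.} \textbf{102} 997--1008.

\bibitem[Li(1991)]{Li91}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\textit{J. Amer. Statist. Assoc.} \textbf{86} 316--327.

\bibitem[Li(2007)]{Li07}
Li, L. (2007). Sparse sufficient dimension reduction. \textit{Biometrika}
\textbf{94} 603--613.

\bibitem[Li et al.(2026)]{LWZB26}
Li, R.-C., Wang, L., Zhang, L.-H. and Bai, Z. (2026). NEPv approach for
optimization on Stiefel manifold with the $(2,1)$-norm regularization.
arXiv:2609.26675.

\bibitem[Liang and Zhai(2026)]{LZ26}
Liang, Z. and Zhai, Z. (2026). Regularized optimization on Grassmann manifold:
Theory, algorithm and applications. arXiv:2607.21039.

\bibitem[Loh and Wainwright(2015)]{LW15}
Loh, P.-L. and Wainwright, M. J. (2015). Regularized $M$-estimators with
nonconvexity: Statistical and algorithmic theory for local optima.
\textit{J. Mach. Learn. Res.} \textbf{16} 559--616.

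\bibitem[Manton(2002)]{Manton02}
Manton, J. H. (2002). Optimization algorithms exploiting unitary constraints.
\textit{IEEE Trans. Signal Process.} \textbf{50} 635--650.

\bibitem[Ni, Cook and Tsai(2005)]{NCT05}
Ni, L., Cook, R. D. and Tsai, C.-L. (2005). A note on shrinkage sliced inverse
regression. \textit{Biometrika} \textbf{92} 242--247.

\bibitem[Rapcs\'ak(1997)]{Rapcsak97}
Rapcs\'ak, T. (1997). \textit{Smooth Nonlinear Optimization in $R^n$}.
Kluwer, Dordrecht.

\bibitem[Su et al.(2016)]{Su16}
Su, Z., Zhu, G., Chen, X. and Yang, Y. (2016). Sparse envelope model:
Efficient estimation and response variable selection in multivariate linear
regression. \textit{Biometrika} \textbf{103} 579--593.

\bibitem[Vu and Lei(2013)]{VL13}
Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in
high dimensions. \textit{Ann. Statist.} \textbf{41} 2905--2947.

\bibitem[Xiao, Liu and Yuan(2021)]{XLY21}
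Xiao, N., Liu, X. and Yuan, Y. (2021). Exact penalty function for $\ell_{2,1}$
norm minimization over the Stiefel manifold. \textit{SIAM J. Optim.}
\textbf{31} 3097--3126.

\bibitem[Yuan and Lin(2006)]{YL06}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with
grouped variables. \textit{J. R. Stat. Soc. Ser. B} \textbf{68} 49--67.

\bibitem[Zhou and He(2008)]{ZH08}
Zhou, J. and He, X. (2008). Dimension reduction based on constrained canonical
correlation and variable filtering. \textit{Ann. Statist.} \textbf{36}
1649--1668.

\bibitem[Zou and Chen(2012)]{ZC12}
Zou, C. and Chen, X. (2012). On the consistency of coordinate-independent
sparse estimation with BIC. \textit{J. Multivariate Anal.} \textbf{112}
248--255.

\bibitem[Zou(2006)]{Zou06}
Zou, H. (2006). The adaptive lasso and its oracle properties.
\textit{J. Amer. Statist. Assoc.} \textbf{101} 1418--1429.

\end{thebibliography}

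\end{document}
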